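# How Response Length Governs the Generalization of RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning from Human Feedback (RLHF) optimizes a policy on finitely many prompts and then deploys it on new ones. Li et al. (2026) bound the resulting suboptimality gap under a feature coverage condition, treating each response as a single action. We determine the worst-case gap for log-linear policies that generate $H$ tokens one at a time, with exact realizable rewards and no coverage condition.

With $n$ prompts, the minimax rate is $H/n$, and maximizing the RLHF objective does not guarantee it. In unrestricted dimension, policies with a small optimization error $\epsilon\ge e^{-H}$ have worst-case gap of order $H^2/(n\sqrt{\log(1/\epsilon)})$, and exact empirical optima have worst-case gap of order $H^{3/2}/n$. We also determine the dependence on the dimension.

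The loss is realized by Gradient Ascent (GA) and Stochastic Gradient Ascent (SGA). For token-level SGA in polynomial dimension, the worst-case gap is $H/n$ after half an epoch. It rises to about $H^2/n$ after logarithmically many epochs, and then decays only as $H^2/(n\log T)$ in the number of steps $T$.

## 1 Introduction

In RLHF (Christiano et al., 2017; Ouyang et al., 2022), a model can generate as many responses as its compute allows, but its prompts come from a fixed collection. How many prompts are needed for the learned policy to perform well on new ones?

Li et al. (2026) studied this question end to end, for the KL-regularized objective with a known linear reward. They proved a dimension-free gap of $\tilde O(n^{-1/2})$ for empirical optima. They extended it to GA and SGA with an extra term that decays polynomially in $T$.

Two issues remain. First, the bounds assume that the training features nearly span all features, and their constants involve inverse eigenvalues of the empirical covariance. Second, a response is modeled as one action. A language model generates tokens sequentially, so its early errors change the features that it meets later. This effect causes error compounding in imitation learning, and on-policy training is the standard remedy (Ross et al., 2011). One might therefore expect RLHF to be immune to it.

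We show that RLHF on a fixed set of prompts is not immune, and we find the size of the effect. Our results are as follows.

- **The gap of empirical optima.** Let $K=\min\{H,\log(1/\epsilon)\}$. In dimension $d\ge H^2$, policies with optimization error at most $\epsilon\le 1/H$ have worst-case gap
$$
\epsilon+\min\Big\{H,\ \frac{H^2}{nK}\min\{\log d,\sqrt K\}\Big\}
$$
up to powers of $\log(nH)$, and up to constants in a wide range (Theorem 1). The exponent of $H$ is therefore $2$ at polynomially small $\epsilon$, and $3/2$ for exact optima in high dimension.

- **The gap under gradient-based algorithms.** GA and SGA can fit the training prompts almost perfectly while their gap grows to $H^2/(n\log(HT))$. This happens even with a bounded reward that depends only on the first token (Theorem 5). For token-level SGA we prove matching upper bounds, and show that the same algorithm is minimax optimal when stopped within its first epoch (Theorem 6).

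The standard advice is to optimize only down to the statistical error (Bottou and Bousquet, 2008). Here a certificate of near-minimax performance needs an optimization error of $\exp(-\tilde\Omega(H))$. In high dimension, even zero optimization error is not such a certificate.

Section 2 discusses earlier work. Sections 3 and 4 define the model and the gap. Section 5 treats empirical optima, and Section 6 treats gradient methods. The proofs are in the appendix.

## 2 Related Work

**Theory of RLHF.** Zhu et al. (2023) and Xiong et al. (2024) analyze the error caused by estimating a reward. We follow Li et al. (2026), who take the reward as known and isolate the error caused by finitely many prompts. Tang et al. (2026) give PAC-Bayes bounds with an $n^{-1/2}$ prompt-sampling term, allowing reward shift and a clipped KL penalty. Huang et al. (2026) show that policy gradient can fail to optimize because coverage collapses. In our lower bounds optimization succeeds and generalization fails.

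**Autoregressive learning and imitation.** Autoregressive log-linear policies are studied by Foster et al. (2025), Chen et al. (2025), and Mousavi-Hosseini and Erdogdu (2026). The last of these analyzes policy gradient with fresh prompts. Xu et al. (2026) treat autoregressive learning in joint KL, and Liu et al. (2026) treat reverse-KL distillation.

Quadratic compounding in behavior cloning is due to Ross and Bagnell (2010); see Foster et al. (2024) for when it can be avoided. Rajaraman et al. (2021) obtain an exponent $3/2$ for a different problem, tabular imitation with known transitions. Those results concern learning from sampled trajectories, whereas our learner knows the reward of every response to every training prompt. To our knowledge, the rates in Theorem 1 and the multi-epoch rate in Theorem 6 are new.

**Overfitting in stochastic optimization.** In convex problems, empirical minimizers can overfit (Shalev-Shwartz et al., 2010; Feldman, 2016). So can gradient descent and multi-pass SGD on non-smooth losses (Amir et al., 2021; Vansover-Hager et al., 2025). We borrow from this literature the idea of indexing coordinates by sets of unseen examples. Those constructions can place a sum or maximum over all such sets in the loss. A policy must instead find the right set using its $H$ noisy tokens, and this constraint determines our rates.

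**Borrowed tools.** Running online gradient descent along a response is the test-time training decoder of Chen et al. (2025). We use it only inside a proof, to bound a rank. Theorem 3 adapts PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002) to give an optimistic rate in the sense of Srebro et al. (2010).

## 3 Formal Setting

**Notation.** Norms are Euclidean or spectral, and logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The symbols $O$ and $\Theta$ may also hide dependence on the radius $R$ below. A tilde hides powers of $\log(nH)$ only. It never hides $\log d$, $\log T$ or $\log(1/\epsilon)$.

### 3.1 Preliminaries

The training prompts $S=(x_1,\dots,x_n)$ are i.i.d. A response is a sequence $y=(a_1,\dots,a_H)$ over a finite vocabulary, and $s_h=(x,a_1,\dots,a_{h-1})$ is its $h$-th prefix. The reference policy $\pi_{\rm ref}$ has full support.

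**Definition 1 (Autoregressive log-linear policies).** Given features $\phi(s,a)\in\mathbb R^d$, let
$$
\pi_\theta(a\mid s)\propto\pi_{\rm ref}(a\mid s)\,e^{\langle\theta,\phi(s,a)\rangle},\qquad
\pi_\theta(y\mid x)=\prod_{h=1}^H\pi_\theta(a_h\mid s_h).
$$

After absorbing the KL coefficient into the reward $r$, the objective at a prompt is
$$
f_\theta(x)=\mathbb E_{y\sim\pi_\theta(\cdot\mid x)}[r(x,y)]-\mathrm{KL}\big(\pi_\theta(\cdot\mid x)\,\|\,\pi_{\rm ref}(\cdot\mid x)\big).
$$
Write $J(\theta)=\mathbb E_xf_\theta(x)$ and $J_S(\theta)=\frac1n\sum_if_\theta(x_i)$. The optimal policy is $\pi^*(y\mid x)\propto\pi_{\rm ref}(y\mid x)e^{r(x,y)}$. Fix $R\ge1$ and let $\Theta_R=\{\theta:\|\theta\|\le R\}$.

**Assumption 1.** $\|\phi(s,a)\|\le1$ for all $s$ and $a$.

**Assumption 2.** $\pi^*=\pi_{\theta^*}$ for some $\theta^*\in\Theta_R$.

An *instance* is a prompt distribution, vocabulary, reference policy, feature map and reward that satisfy both assumptions. For $H=1$ this is the linear reward model of Li et al. (2026), up to rescaling and a prompt-dependent shift of the reward.

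## 4 The Suboptimality Gap and the Optimization Error

Let $\ell_x(\theta)=\mathrm{KL}(\pi_\theta(\cdot\mid x)\,\|\,\pi^*(\cdot\mid x))$. Since $f_\theta(x)=\log\mathbb E_{\pi_{\rm ref}}e^{r(x,y)}-\ell_x(\theta)$, the suboptimality gap and the optimization error are
$$
\mathrm{Subopt}(\theta)=J(\theta^*)-J(\theta)=\mathbb E_x\ell_x(\theta),
$$
$$
\mathrm{Opt}_S(\theta)=\max_{\theta'}J_S(\theta')-J_S(\theta)=\frac1n\sum_{i=1}^n\ell_{x_i}(\theta).
$$
We study the best guarantee on the first quantity that follows from a bound on the second.

**Definition 2 (Worst-case gap).** With the supremum taken over instances of length $H$ and dimension at most $d$, let
$$
\mathfrak G(n,H,d,\epsilon)=\sup\ \mathbb E_S\max\big\{\mathrm{Subopt}(\theta):\theta\in\Theta_R,\ \mathrm{Opt}_S(\theta)\le\epsilon\big\}.
$$

Throughout, with $\log(1/0)=\infty$,
$$
K=\min\{H,\log(1/\epsilon)\},\qquad L=R+\log(nH),\qquad
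\Psi=\min\Big\{H,\ \frac{H^2}{nK}\min\{\log d,\sqrt K\}\Big\}.
$$

## 5 Suboptimality Gap of Empirical Optima

**Theorem 1.** For $n\ge1$, $H\ge100$, $d\ge H^2$ and $0\le\epsilon\le1/H$,
$$
\mathfrak G(n,H,d,\epsilon)=\tilde\Theta(\epsilon+\Psi).
$$
If moreover $\min\{\log d,\sqrt K\}\ge C_R\log(nH)$, where $C_R$ depends only on $R$, then $\mathfrak G(n,H,d,\epsilon)=\Theta(\Psi)$.

The main cases follow. Each entry is capped at $H$ and omits powers of $\log(nH)$.

| Optimization error | $d$ polynomial in $nH$ | $d$ unrestricted |
|---|---|---|
| $e^{-H}\le\epsilon\le 1/(nH)$ | $\dfrac{H^2}{n\log(1/\epsilon)}$ | $\dfrac{H^2}{n\sqrt{\log(1/\epsilon)}}$ |
| $\epsilon=0$ | $\dfrac Hn$ | $\dfrac{H^{3/2}}n$ |

Here is the intuition. Each token is a noisy measurement of $\theta-\theta^*$. A response can use these measurements to test whether its prompt was absent from training, and then move to prefixes where the policy is poor. Training tolerates this if false alarms have probability about $\epsilon$.

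Such a test needs a parameter error of size $\sqrt{K/H}$, so a unit of norm pays for $H/K$ tests. A response can learn about $\sqrt K$ bits about an error of that size, which lets $\sqrt K$ prompts share one test. In total, $H/\sqrt K$ unseen prompts, each of probability about $1/n$, can each lose order $H$.

### 5.1 Upper Bounds without Feature Coverage

The next lemma takes the place of a coverage assumption. A prompt has exponentially many prefixes in $H$, but only a much smaller subspace of their features matters.

**Lemma 1.** Let $B=2R$ and $1\le\beta\le H$. For each prompt $x$ there is an orthogonal projection $P_x$, independent of $S$, such that the following hold for every $\theta\in\Theta_R$, with $\Delta=\theta-\theta^*$:

- (a) $\operatorname{rank}P_x\le\min\{d,\ HB^2n^2e^{2B+2\sqrt\beta}\}$;
- (b) $\ell_x(\theta)\le\frac{2BH^2}{\beta}\|P_x\Delta\|^2+\frac{2BH}n$;
- (c) $\|P_x\Delta\|^2\le Hn^2e^{5B+3\beta}\sqrt{\ell_x(\theta)}$.

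Part (c) makes $P_x\Delta$ small on training prompts. Matrix concentration transfers this to new prompts at a cost logarithmic in the rank. Part (b) then bounds the gap.

**Theorem 2.** Suppose $\log(1/\epsilon)\ge40L$, and let $\rho\in(0,1)$. With probability at least $1-\rho$, every $\theta\in\Theta_R$ with $\mathrm{Opt}_S(\theta)\le\epsilon$ satisfies
$$
\mathrm{Subopt}(\theta)\lesssim\frac{R^3H^2}{nK}\Big(\min\{\log d,\sqrt K\}+L+\log\frac1\rho\Big).
$$

Larger optimization errors are covered by a bound that holds on the whole ball.

**Theorem 3.** Let $\rho\in(0,1)$. With probability at least $1-\rho$, every $\theta\in\Theta_R$ satisfies
$$
\mathrm{Subopt}(\theta)\lesssim\mathrm{Opt}_S(\theta)+\frac{R^3H^2}n\log^3\frac{2nHR}\rho .
$$

Both theorems hold for all $H\ge1$ and $d\ge1$, and for any vocabulary size.

### 5.2 The Matching Lower Bound

**Theorem 4.** Let $H\ge100$, $d\ge H^2$ and $0\le\epsilon\le1/H$. There is an instance with two tokens and dimension at most $d$, and a map $S\mapsto\theta_S\in\Theta_1$, such that $\mathrm{Opt}_S(\theta_S)\le\epsilon$ for every $S$ and $\mathbb E\,\mathrm{Subopt}(\theta_S)\gtrsim\Psi$.

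The difficulty is that an unseen prompt must read from $\theta_S$ which other prompts are unseen, while a seen prompt must read nothing at all. We achieve this by doubling: the bits decoded so far serve as the address of the next, equally long, block of bits.

**Remark 1.** Theorems 2 and 4 remain true if $\mathrm{Opt}_S$ is replaced by the behavior cloning error $\frac1n\sum_i\mathrm{KL}(\pi^*(\cdot\mid x_i)\|\pi_\theta(\cdot\mid x_i))$. The changes are noted in the proofs. In this regime, fitting the on-policy objective gives no better worst-case guarantee than fitting the off-policy one.

## 6 Suboptimality Gap along Gradient-Based Training

Starting from $\theta_0=0$, the two algorithms are
$$
\text{GA: }\ \theta_{t+1}=\theta_t+\frac\eta n\sum_{i=1}^nU_{x_i}(\theta_t),\qquad
\text{SGA: }\ \theta_{t+1}=\theta_t+\eta\,U_{x_{i_t}}(\theta_t),
$$
where the indices $i_t$ are independent and uniform. Let $V_s(\theta)$ be the covariance of $\phi(s,a)$ under $\pi_\theta(\cdot\mid s)$. We allow either of two directions:
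$$
U_x^{\rm seq}(\theta)=\nabla_\theta f_\theta(x),\qquad
U_x^{\rm tok}(\theta)=\mathbb E_{y\sim\pi_\theta(\cdot\mid x)}\sum_{h=1}^HV_{s_h}(\theta)(\theta^*-\theta).
$$
The token-level direction is the gradient of $-\ell_x$ with the law of the prefixes held fixed. It is the update of on-policy distillation (Agarwal et al., 2024). It needs the optimal next-token probabilities on training prompts, which $r(x_i,\cdot)$ determines. For $H=1$ both directions equal the gradient computed by Li et al. (2026).

### 6.1 GA and SGA Overfit the Prompts

**Theorem 5.** Let $H\ge100$, $0<\eta\le1/H$ and $8192\log(HT)\le H$. Put
$$
W=\Big\lceil\frac{16n}{\eta H}\log(nHT)\Big\rceil .
$$
There is an instance with two tokens, $\|\theta^*\|=1$, $d\le\min\{n,H\}+2$ and $\mathrm{Subopt}(\theta_0)\le H/n$ with the following property. For each of GA and SGA, with either direction, with probability at least $4/5$, all $t$ with $1200W\le t\le T$ satisfy
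$$
\mathrm{Opt}_S(\theta_t)\le He^{-t/(400W)}+T^{-2},\qquad
\mathrm{Subopt}(\theta_t)\gtrsim\min\Big\{H,\frac{H^2}{n\log(HT)}\Big\}.
$$
If $n\ge H/4$, the reward depends only on the first token and $|r|\le1$.

For example, take $n=H$, $\eta=1/H$ and $T$ polynomial in $H$. The reference policy has gap at most $1$. After $O(\log H)$ epochs, SGA has gap $\Omega(H/\log H)$. The reward is bounded, so this loss comes from the KL penalty failing to generalize.

### 6.2 The Learning Curve of Token-Level SGA

Run token-level SGA with $\eta=1/H$. Let $\mathfrak A(T)$ be the supremum of $\frac1T\sum_{t<T}\mathbb E\,\mathrm{Subopt}(\theta_t)$ over instances of dimension at most $(nH)^{10}$. This is the worst-case gap of a uniformly chosen iterate.

**Theorem 6.** Let $H\ge100$.

- (a) Any learner that sees rewards only at the $n$ training prompts has worst-case expected gap $\gtrsim H/n$.
- (b) If $1\le T\le n/2$, then $\mathfrak A(T)=\Theta(H/T)$. The upper bound holds in every dimension.
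- (c) If $T\ge Cn\log(nH)$, for an absolute constant $C$, then
$$
\mathfrak A(T)=\tilde\Theta\Big(\min\Big\{H,\ \frac{H^2}{n\min\{H,\log T\}}\Big\}\Big).
$$

Parts (a) and (b) use standard missing-mass and online-to-batch arguments; compare Chen et al. (2025) and Ross et al. (2011). They give the baseline for part (c). For $n\ge H$ and polynomial $T$, reusing the prompts worsens the worst-case gap by a factor $\tilde\Theta(H)$. Recovering the first-epoch rate up to logarithms takes $\exp(\tilde\Theta(H))$ steps.

**Remark 2.** For $H=1$, Theorem 3 and inequality (9) below give a uniformly chosen SGA iterate an expected gap of $\tilde O(1/T+1/n)$, with no coverage condition. Li et al. (2026) obtain $\tilde O(T^{-1/8}+n^{-1/2})$ with high probability under their coverage condition.

## 7 Concluding Discussion

For realizable autoregressive log-linear policies, the number of prompts needed for a constant gap has three different exponents. It is $H$ for the best learner, $H^{3/2}$ for arbitrary exact optima in high dimension, and about $H^2$ for polynomially accurate optima. Ordinary multi-epoch gradient training can incur the last of these. On-policy rollouts protect against compounding when the prompts are fresh, and can lose that protection when the prompts are reused.

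These are worst-case statements, and the lower bounds use constructed features. We have not optimized the constants or the dependence on $R$, which is polynomial in Theorems 2 and 3 and exponential in Theorem 6. For the sequence-level gradient with $H>1$ we prove no general convergence result, so our upper bounds apply to it through the optimization error it attains. Whether gradient methods incur the extra factor $\sqrt K$ in exponential dimension remains open.

## Impact Statement

This work is theoretical. It shows that a small KL divergence on training prompts need not imply a small one on new prompts, even with exact rewards. This supports monitoring the KL penalty on held-out prompts when responses are long and prompts are reused.

# Appendix

## A The Critical Lemma

We first record some regularity properties. Let $\Lambda_s(\theta)=\log\sum_a\pi_{\rm ref}(a\mid s)e^{\langle\theta,\phi(s,a)\rangle}$, so that $V_s=\nabla^2\Lambda_s$. Let $\mathrm{kl}_s(\theta,\theta')=\mathrm{KL}(\pi_\theta(\cdot\mid s)\|\pi_{\theta'}(\cdot\mid s))$. By the chain rule, the KL divergence between the two response laws is $\mathbb E_{\pi_\theta}\sum_h\mathrm{kl}_{s_h}(\theta,\theta')$.

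**Lemma 2.** For all $\theta,\theta'$, with $u=\theta-\theta'$:

- (i) $V_s(\theta)\succeq0$ and $\operatorname{tr}V_s(\theta)\le1$;
- (ii) $|\log\pi_\theta(a\mid s)-\log\pi_{\theta'}(a\mid s)|\le2\|u\|$, and $V_s(\theta)\preceq e^{2\|u\|}V_s(\theta')$;
- (iii) $\mathrm{kl}_s(\theta,\theta')=\int_0^1t\,u^\top V_s(\theta'+tu)u\,dt$.

*Proof.* Part (i) holds because $V_s$ is the covariance of a vector of norm at most one. In (ii), the logit and $\Lambda_s$ each change by at most $\|u\|$. The matrix inequality then follows from $\operatorname{Var}X=\min_c\mathbb E(X-c)^2$. For (iii), put $g(t)=\Lambda_s(\theta'+tu)$. The divergence equals $g'(1)-g(1)+g(0)=\int_0^1tg''(t)\,dt$. ∎

In particular, on $\Theta_R$ we have $\sum_h\mathrm{kl}_{s_h}(\theta,\theta^*)\le2BH$ along every response, and so $\ell_x\le2BH=4RH$.

**Proof of Lemma 1.** Fix $x$ and suppress it. Write $V_s^*=V_s(\theta^*)$ and $b=\sqrt{\beta/H}$.

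*Step 1: one policy that dominates a neighborhood of $\pi^*$.* Along a response, consider the convex losses $u\mapsto-\log\pi_{\theta^*+u}(a_h\mid s_h)$ for $h=1,\dots,H$. Their gradients have norm at most $2$. Run projected online gradient descent on the ball $\|u\|\le b$, from $u_1=0$, with step $\eta_0=b/(2\sqrt H)$. Its regret is at most $b^2/(2\eta_0)+2\eta_0H=2\sqrt\beta$ (Zinkevich, 2003).

The iterate $u_h$ depends only on $s_h$. Hence $q(y)=\prod_h\pi_{\theta^*+u_h}(a_h\mid s_h)$ is a probability distribution, and the regret bound says
$$
\pi_{\theta^*+u}(y)\le e^{2\sqrt\beta}q(y)\qquad\text{for all }y\text{ and all }\|u\|\le b.\tag{1}
$$
At each prefix, Lemma 2(i) gives
$$
\sum_a\frac{\pi_{\theta^*+u_h}(a\mid s)^2}{\pi^*(a\mid s)}
=e^{\Lambda_s(\theta^*+2u_h)-2\Lambda_s(\theta^*+u_h)+\Lambda_s(\theta^*)}\le e^{b^2}.
$$
Summing out the tokens from last to first yields
$$
\mathbb E_{\pi^*}(q/\pi^*)^2\le e^\beta.\tag{2}
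$$

*Step 2: the projection.* Let $A=\mathbb E_q\sum_hV^*_{s_h}$ and $\tau=e^{-2B-2\sqrt\beta}/(Bn)^2$. Let $P$ project onto the eigenspaces of $A$ with eigenvalue at least $\tau$. Since $\operatorname{tr}A\le H$, the rank of $P$ is at most $H/\tau$. This proves (a).

*Step 3: proof of (b).* Put $u=P\Delta$ and $w=\Delta-u$. If $\|u\|>b$, then (b) follows from $\ell_x\le2BH$. So suppose $\|u\|\le b$, and let $\pi'=\pi_{\theta^*+u}$. By (1),
$$
\mathbb E_{\pi'}\sum_hw^\top V^*_{s_h}w\le e^{2\sqrt\beta}w^\top Aw\le e^{2\sqrt\beta}\tau B^2=e^{-2B}n^{-2}.\tag{3}
$$
The segment from $\theta^*+u$ to $\theta$ lies within distance $B$ of $\theta^*$. Lemma 2 and (3) therefore give $\mathrm{KL}(\pi'\|\pi_\theta)\le1/(2n^2)$. By Pinsker's inequality, the total variation distance is at most $1/(2n)$.

Lemma 2 also gives $\mathrm{kl}_s(\theta,\theta^*)\le\|u\|^2+e^{2B}w^\top V_s^*w$. Changing the law of the response from $\pi_\theta$ to $\pi'$ and using (3) again,
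$$
\ell_x(\theta)\le\mathbb E_{\pi'}\sum_h\mathrm{kl}_{s_h}(\theta,\theta^*)+\frac{BH}n
\le H\|u\|^2+\frac1{n^2}+\frac{BH}n .
$$
Since $\beta\le H$, this implies (b).

*Step 4: proof of (c).* Let $Z(y)=\sum_h\Delta^\top V^*_{s_h}\Delta$, which lies in $[0,HB^2]$. Lemma 2 gives $\mathbb E_{\pi_\theta}Z\le2e^{2B}\ell_x(\theta)$. Pointwise, $\pi^*\le2\pi_\theta+2(\sqrt{\pi^*}-\sqrt{\pi_\theta})^2$. Also $\sum_y(\sqrt{\pi^*}-\sqrt{\pi_\theta})^2\le\ell_x(\theta)$. Thus
$$
\mathbb E_{\pi^*}Z\le(4e^{2B}+2HB^2)\,\ell_x(\theta)\le5He^{2B}\ell_x(\theta).\tag{4}
$$
By Cauchy–Schwarz and (2),
$$
\tau\|P\Delta\|^2\le\Delta^\top A\Delta=\mathbb E_qZ\le e^{\beta/2}\sqrt{HB^2\,\mathbb E_{\pi^*}Z}\le3HBe^{B+\beta/2}\sqrt{\ell_x(\theta)}.
$$
Now (c) follows from $3B^3\le e^{2B}$ and $\beta/2+2\sqrt\beta\le3\beta$. ∎

For Remark 1, Lemma 2 gives $\mathbb E_{\pi^*}Z\le2e^{2B}\mathrm{KL}(\pi^*\|\pi_\theta)$ directly. So (4) and (c) also hold with the forward divergence in place of $\ell_x$.

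## B Proofs for Section 5.1

We use the intrinsic-dimension matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent centered symmetric matrices with $\lambda_{\max}(X_i)\le1$, and let $V\succeq\sum_i\mathbb EX_i^2$. Then for $t\ge\|V\|^{1/2}+1/3$,
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+t/3}\Big).
$$

**Lemma 3.** Let $P_1,\dots,P_n$ be i.i.d. orthogonal projections of rank at most $\bar r$, where $\bar r\ge1$, with mean $\Sigma$. Let $\gamma=\frac{10}n\log(e\bar rn/\rho)$. With probability at least $1-\rho$,
$$
\Sigma\preceq\frac2n\sum_iP_i+\gamma I .
$$

*Proof.* We may assume $\gamma<\|\Sigma\|\le1$, which forces $n>10$. Let $Y=(\Sigma+\gamma I)^{-1/2}$ and $X_i=Y(\Sigma-P_i)Y$. Then $\lambda_{\max}(X_i)\le1$ and $\mathbb EX_i^2\preceq\mathbb E(YP_iY)^2\preceq\gamma^{-1}Y\Sigma Y$.

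Take $V=n\gamma^{-1}Y\Sigma Y$. We have $\|Y\Sigma Y\|\in[1/2,1]$ and $\operatorname{tr}(Y\Sigma Y)\le\bar r/\gamma$. Since $n\gamma\ge10$, the value $t=n/2$ is allowed, and the failure probability is at most $(8\bar r/\gamma)e^{-n\gamma/10}\le\rho$. Outside that event, $\Sigma-\frac1n\sum_iP_i\preceq\frac12(\Sigma+\gamma I)$, which rearranges to the claim. ∎

**Proof of Theorem 2.** Apply Lemma 1 with $\beta=\min\{H,\frac1{12}\log(1/\epsilon)\}$. Then $\beta\ge1$ and $K/12\le\beta\le K$. We also have $Hn^3e^{5B}\le e^{10L}\le\epsilon^{-1/4}$ and $e^{3\beta}\le\epsilon^{-1/4}$. If $\mathrm{Opt}_S(\theta)\le\epsilon$, part (c) and Jensen's inequality give
$$
\frac1n\sum_i\|P_{x_i}\Delta\|^2\le Hn^2e^{5B+3\beta}\sqrt\epsilon\le\frac1n .
$$
By part (a), the rank bound satisfies $\log\bar r\lesssim\min\{\log d,\sqrt K\}+L$. On the event of Lemma 3, all such $\theta$ therefore satisfy
$$
\mathbb E_x\|P_x\Delta\|^2\lesssim\frac{R^2}n\Big(\min\{\log d,\sqrt K\}+L+\log\frac1\rho\Big).
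$$
Taking the expectation of part (b) over $x$ finishes the proof. ∎

**Proof of Theorem 3.** Let $M=4RH$. For arbitrary $\theta\in\mathbb R^d$, write $p=\pi_\theta(\cdot\mid x)$ and $p^*=\pi^*(\cdot\mid x)$, and define
$$
\bar\ell_x(\theta)=\sum_y(\sqrt p-\sqrt{p^*})^2\,\omega_p,\qquad\omega_p=1+\min\{M,\log_+(p/p^*)\}.
$$
Then $\bar\ell_x\le3M$. We have $w\log w-w+1\asymp(\sqrt w-1)^2(1+\log_+w)$ for $w>0$. Indeed, the ratio is continuous and positive, with limits $1,2,1$ at $w=0,1,\infty$. By Lemma 2(ii), the truncation is inactive on $\Theta_R$, so $\bar\ell_x\asymp\ell_x$ there.

*Step 1: Gaussian perturbation.* Fix $x$, $\theta$ and $\gamma\in(0,1]$. Put $\lambda=2\log(24Mn^2)$ and $\sigma=\gamma/(6\lambda\sqrt H)$. Let $g\sim N(0,I)$ and $p'=\pi_{\theta+\sigma g}(\cdot\mid x)$. Then
$$
\log\frac{p'(y)}{p(y)}=\sigma\langle g,\xi\rangle-F_y(\sigma g),
$$
where $\xi=\sum_h(\phi(s_h,a_h)-\nabla\Lambda_{s_h}(\theta))$ and $F_y(u)=\sum_h\mathrm{kl}_{s_h}(\theta,\theta+u)\ge0$.

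Draw $y\sim p$ independently of $g$. Then $\xi$ is a sum of $H$ martingale differences of norm at most $2$. The Hilbert-space Azuma inequality (Pinelis, 1994, Theorem 3.5) gives $\mathbb P(\|\xi\|\ge t)\le2e^{-t^2/(8H)}$. Integrating, for $|c|\le(8H)^{-1/2}$,
$$
\mathbb Ee^{c\langle g,\xi\rangle}\le\mathbb Ee^{\|\xi\|^2/(16H)}\le3.\tag{5}
$$
Hence $|\sigma\langle g,\xi\rangle|\le\lambda\sigma\sqrt{8H}\le\gamma/2$, except with probability $6e^{-\lambda}$.

The function $F_y$ is nonnegative and convex, vanishes at $0$, and has Hessian trace at most $H$. So $\mathbb E_gF_y(\sigma g)\le\sigma^2H/2$. Also $\|\nabla F_y\|^2\le2HF_y$, so $\sqrt{F_y}$ is $\sqrt{H/2}$-Lipschitz. By Gaussian concentration, $F_y(\sigma g)\le3\lambda\sigma^2H\le\gamma/2$, except with probability $e^{-\lambda}$.

Let $E=\{y:|\log(p'/p)|>\gamma\}$. We have shown $\mathbb E_g\,p(E)\le7e^{-\lambda}$. Inequality (5) with $c=2\sigma$ gives $\mathbb E_g\mathbb E_p(p'/p)^2\le3$. By Cauchy–Schwarz, $\mathbb E_g\,p'(E)\le5e^{-\lambda/2}$. Markov's inequality now shows that
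$$
M\,(p(E)+p'(E))\le1/n
$$
with probability at least $1-1/(2n)$ over $g$.

*Step 2: comparison of the two losses.* Outside $E$ we have $\omega_{p'}\le2\omega_p$ and
$$
\sqrt{p'}-\sqrt{p^*}=c(\sqrt p-\sqrt{p^*})+(c-1)\sqrt{p^*},\qquad c=\sqrt{p'/p},\quad|c-1|\le\gamma.
$$
Moreover $\sum_yp^*\omega_p\le2$. On $E$, the summand of $\bar\ell_x(\theta+\sigma g)$ is at most
$$
(1+M)p'+p^*\le(1+M)p'+2p+2(\sqrt p-\sqrt{p^*})^2 .
$$
These estimates also hold with $p$ and $p'$ exchanged. So there is an absolute constant $A\ge1$ such that, with probability at least $1-1/(2n)$ over $g$,
$$
\bar\ell_x(\theta+\sigma g)\le A\big(\bar\ell_x(\theta)+\gamma^2+\tfrac1n\big),\qquad
\bar\ell_x(\theta)\le A\big(\bar\ell_x(\theta+\sigma g)+\gamma^2+\tfrac1n\big).\tag{6}
$$

*Step 3: summation over scales.* We use the following form of the PAC-Bayes inequality (Catoni, 2007). Fix a $\{0,1\}$-valued loss and a prior $Q_0$. With probability at least $1-\rho'$, every posterior $Q$ has population loss at most twice its empirical loss plus $2(\mathrm{KL}(Q\|Q_0)+\log(1/\rho'))/n$.

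Let $t$ range over the numbers $2^j/n\le3M$ with $j\ge0$. There are at most $\lambda$ of them. For each $t$, take $\gamma^2=\min\{t,1\}$, $\rho'=\rho/\lambda$, $Q_0=N(0,\sigma^2I)$, $Q=N(\theta,\sigma^2I)$, and the loss $\mathbf 1\{\bar\ell_x>3At\}$.

By (6), the $Q$-mean of this loss is at most $1/(2n)$ when $\bar\ell_x(\theta)\le t$. It is at least $1/2$ when $\bar\ell_x(\theta)>5A^2t$. So with probability at least $1-\rho$, for all $t$ and all $\theta\in\Theta_R$,
$$
\mathbb P_x\big(\bar\ell_x(\theta)>5A^2t\big)\lesssim\frac1n\sum_i\mathbf 1\{\bar\ell_{x_i}(\theta)>t\}
+\frac1n\Big(\frac{R^2\lambda^2H}{\min\{t,1\}}+\log\frac\lambda\rho\Big).
$$
Multiply by $t$ and sum over $t$. For $z\in[0,3M]$,
$$
z\le5A^2\Big(\frac1n+\sum_tt\,\mathbf 1\{z>5A^2t\}\Big),\qquad\sum_tt\,\mathbf 1\{z>t\}\le2z .
$$
Together with $\sum_t\max\{t,1\}\le\lambda+6M$ and $\bar\ell_x\asymp\ell_x$, this proves the theorem. ∎

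## C Proofs for Section 5.2

All our lower bounds use tokens $a\in\{\pm1\}$ and a uniform reference policy. A position *probes* a vector $w$ if $\phi(s,a)=aw$ there. The probed vector may depend on the prompt and on earlier tokens, but never on $S$. Unused positions have $\phi=0$.

A probe of $w$ produces a token of mean $\tanh\langle\theta,w\rangle$. If $\langle\theta^*,w\rangle=0$, its token-level divergence is $\kappa(\langle\theta,w\rangle)$, where
$$
\kappa(z)=z\tanh z-\log\cosh z,\qquad\kappa'(z)=z\operatorname{sech}^2z .
$$
We use the following elementary facts.

- For all $z$, we have $|\kappa'(z)|\le1$ and $0\le\kappa(z)\le\min\{1,z^2/2\}$.
- For $0\le z\le1$, we have $\kappa(z)\ge z^2/5$ and $\tanh z\ge3z/4$.
- By Hoeffding's inequality, an average of $N$ independent signs deviates from its mean by at least $t$, in a given direction, with probability at most $e^{-Nt^2/2}$.

A *rare* prompt has probability $1/(20n)$. It is *seen* if it occurs in $S$, which has probability at most $1/20$. The remaining mass is placed on one *common* prompt. We write $N=\lfloor H/3\rfloor\ge H/4$.

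**Proof of Theorem 4.**

*Parameters.* Let $m=\min\{\log d,\sqrt K\}\ge1$. Let $k$ be the largest power of two not exceeding $\max\{1,\min\{n,m/200\}\}$, and let
$$
G=\max\Big\{1,\ \min\big\{\lfloor n/k\rfloor,\ \lfloor H/(512K)\rfloor\big\}\Big\}.
$$
Then $GK\le H$, $Gk\le\min\{n,H\}$, and $Gk\gtrsim\min\{n,Hm/K\}$.

There are $G$ groups of $k$ rare prompts. Take $r=0$ and $\theta^*=0$. The common prompt has no probes. Let $\zeta^g\in\{0,1\}^k$ indicate the unseen prompts of group $g$.

For $0\le j<\log_2k$, fix a code $\mathsf C_j:\{0,1\}^{2^j}\to\{\pm1\}^{8\cdot2^j}$ whose words pairwise differ in at least $2^{j+1}$ places. The greedy Gilbert–Varshamov construction provides one, since each word excludes at most a fraction $e^{-2^j}$ of the cube.

We use the following orthonormal vectors:

- one vector $v$;
- $w_{g,\alpha}$, for each group $g$ and each $\alpha\in\{0,1\}^k$;
- $w_{g,I,\alpha,i}$, for each group $g$, each dyadic interval $I\subset\{1,\dots,k\}$ of size $2^j<k$, each $\alpha\in\{0,1\}^I$, and each $i\le8\cdot2^j$.

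Their number is at most $10Gk2^k\le20Hd^{1/200}\le d$.

*The parameter.* Let $I'$ denote the dyadic sibling of $I$, and let $\gamma_j^2=\sqrt{2^j/k}\,/(48Gk)$. Define
$$
\theta_S=\frac v2+\sum_{g=1}^G\Bigg[\frac{w_{g,\zeta^g}}{2\sqrt G}
+\sum_j\gamma_j\sum_{|I|=2^j}\ \sum_i\mathsf C_j(\zeta^g|_{I'})_i\;w_{g,I,\zeta^g|_I,i}\Bigg].
$$
Since $\sum_j\sqrt{2^j/k}<3$, we have $\|\theta_S\|^2=\frac12+8Gk\sum_j\gamma_j^2\le1$.

*The features.* The response to prompt $x\in\{1,\dots,k\}$ of group $g$ has three stages.

1. **Decode.** Start with $I=\{x\}$ and the guess $\alpha=(1)$. For each $j=0,\dots,\log_2k-1$, do the following. Probe each $w_{g,I,\alpha,i}$ exactly $N_j=\lceil6/\gamma_j^2\rceil$ times, and let $T_i$ be the sum of those tokens. Choose $\alpha'\in\{0,1\}^{I'}$ to maximize $\sum_i\mathsf C_j(\alpha')_iT_i$, breaking ties in a fixed way. Replace $I$ by $I\cup I'$, and extend $\alpha$ by $\alpha'$.
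2. **Test.** Probe $w_{g,\alpha}$ exactly $N$ times.
3. **Fail.** If $H\ge512K$ and the test tokens have average at least $3/(16\sqrt G)$, probe $v$ exactly $N$ times.

If $k=1$, the first stage is empty. Otherwise $k\le\sqrt K/200$, and the first stage has length at most
$$
\sum_j8\cdot2^j\cdot\frac7{\gamma_j^2}=2688\,Gk^2\sum_j\sqrt{2^j/k}\le10^4Gk^2\le H/4 .
$$
So the three stages fit into $H$ positions.

*Seen prompts.* Whatever tokens are generated, every guess $\alpha$ has a $1$ in position $x$. If $x$ is seen, $\zeta^g$ has a $0$ there. Every vector probed in the first two stages is then orthogonal to $\theta_S$. Those tokens are uniform and cost nothing.

If $H<512K$, this gives $\ell_x(\theta_S)=0$. Otherwise $K=\log(1/\epsilon)\ge\log H$ and $G\le H/(512K)$. The third stage then runs with probability at most $e^{-9N/(512G)}\le e^{-2K}$, so $\ell_x(\theta_S)\le He^{-2K}\le\epsilon$. Thus $\mathrm{Opt}_S(\theta_S)\le\epsilon$. The same calculation bounds the forward divergence, as needed for Remark 1.

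*Unseen prompts.* The initial guess is correct. Suppose the guess is correct before round $j$. The tokens for index $i$ then have mean $\mathsf C_j(\zeta^g|_{I'})_i\tanh\gamma_j$. A given wrong word can win only if a sum of at least $2^{j+1}N_j$ independent signs, each of mean $\tanh\gamma_j$, is nonpositive. This has probability at most
$$
\exp\Big(-\frac9{16}2^jN_j\gamma_j^2\Big)\le e^{-3\cdot2^j}.
$$
By a union bound over words and rounds, decoding fails with probability at most $\sum_je^{-2\cdot2^j}<1/4$.

Suppose decoding succeeds. If $H<512K$, then $G=1$ and the test stage costs $N\kappa(1/2)$. Otherwise the test tokens have mean at least $3/(8\sqrt G)$. The third stage then runs with probability at least $1-e^{-2K}\ge3/4$, and it costs $N\kappa(1/2)$. In both cases $\ell_x(\theta_S)\ge\frac12N\kappa(1/2)\ge H/160$. Therefore
$$
\mathbb E\,\mathrm{Subopt}(\theta_S)\ge Gk\cdot\frac{19}{20}\cdot\frac1{20n}\cdot\frac H{160}\gtrsim\Psi.\qquad∎
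$$

**Proof of Theorem 1.** Theorem 4 gives $\mathfrak G\gtrsim\Psi$. Next take a single prompt that probes one unit vector $H$ times, with $\theta^*=0$. There $\mathrm{Subopt}=\mathrm{Opt}_S=H\kappa(z)$, and this equals $\epsilon$ for some $z\in[0,1]$. So $\mathfrak G\ge\epsilon$.

For the upper bound, take $\rho=1/(2n)$. The gap is always at most $4RH$, so the failure event contributes $O(H/n)=O(\Psi)$. If $\log(1/\epsilon)\ge40L$, Theorem 2 gives $\tilde O(\Psi)$. Otherwise $K<40L$, and Theorem 3 gives $\tilde O(\epsilon+\Psi)$.

Under the additional hypothesis of Theorem 1, with $C_R$ large enough, we have $\log(1/\epsilon)\ge K\ge40L$ and $L=O(\min\{\log d,\sqrt K\})$. Theorem 2 then gives $O(\Psi)$. ∎

## D Proofs for Section 6.1

**Proof of Theorem 5.**

*The instance.* Put
$$
m=\min\Big\{n,\Big\lfloor\frac H{8192\log(HT)}\Big\rfloor\Big\},\qquad
N_0=\Big\lceil\frac H{4n}\Big\rceil,\qquad
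\nu=\frac1{400W},\qquad
\alpha=\sqrt{\frac\nu{\eta N_0}} .
$$
Then $\alpha\le1/40$ and $N_0+2N\le H$. Take orthonormal vectors $o,v,w_1,\dots,w_m$, and let
$$
\theta^*=o,\qquad\psi=o+v+m^{-1/2}\sum_jw_j .
$$

There are $m$ rare prompts. Every prompt, including the common one, starts with $N_0$ probes of $\alpha\psi$. Rare prompt $j$ then probes $w_j$ exactly $N$ times. If those tokens have average at least $1/(8\sqrt m)$, it finally probes $v$ exactly $N$ times.

The reward is $r=\alpha\sum_{h\le N_0}a_h$. Then $\pi^*=\pi_{\theta^*}$ and $\mathrm{Subopt}(0)\le N_0\alpha^2/2\le H/n$. If $n\ge H/4$, then $N_0=1$.

Use the coordinates $u=\langle\theta,o\rangle$, $u'=\langle\theta,v\rangle$ and $z_j=\sqrt m\langle\theta,w_j\rangle$. Let $Q(z)$ be the probability that the final stage runs when $\langle\theta,w_j\rangle=z$. The loss of prompt $j$ is the loss of the first $N_0$ tokens plus
$$
N\kappa(z_j/\sqrt m)+N\,Q(z_j/\sqrt m)\,\kappa(u').
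$$
Differentiating the likelihood gives $|Q'|\le2NQ$. Let $p_0=(HT)^{-4}$, so that $e^{-N/(512m)}\le p_0$. By Hoeffding's inequality,
$$
Q(z/\sqrt m)\le p_0\ \ \text{if }|z|\le\tfrac1{16},\qquad
Q(z/\sqrt m)\ge1-p_0\ \ \text{if }z\ge\tfrac14.\tag{7}
$$

*A good event.* Let $\mu$ be the fraction of rare prompts that are unseen. By Markov's inequality, $\mu\ge1/2$ with probability at least $9/10$.

Let $p_{t,j}$ be the weight of prompt $j$ in step $t$. It is the empirical frequency of $j$ for GA, and an indicator for SGA. We require that every seen $j$ receive total weight at least $8/(\eta H)$ in every $W$ consecutive steps before time $T$. This always holds for GA. For SGA, a Chernoff bound and a union bound show that it fails with probability at most $nTe^{-W/(8n)}\le1/10$. From now on assume both events.

*The recursion.* The first $N_0$ tokens move $\theta_t$ by $b_t\psi$, where
$$
b_t=\nu\operatorname{sech}^2(\alpha\langle\theta_t,\psi\rangle)\,(1-\langle\theta_t,\psi\rangle).
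$$
Hence
$$
\begin{aligned}
u_{t+1}&=u_t+b_t,\\
u'_{t+1}&=u'_t+b_t+\xi_t,\\
z_{j,t+1}&=\big(1-\eta Np_{t,j}\operatorname{sech}^2(z_{j,t}/\sqrt m)\big)z_{j,t}+b_t+\xi_{t,j},
\end{aligned}
$$
where
$$
\xi_t=-\eta N\kappa'(u_t')\sum_jp_{t,j}Q(z_{j,t}/\sqrt m),\qquad
\xi_{t,j}=-\eta N\sqrt m\,p_{t,j}\,Q'(z_{j,t}/\sqrt m)\,\kappa(u'_t).
$$
This is for the sequence-level direction. For the token-level direction, the only change is that $\xi_{t,j}=0$. For unseen $j$ we have $z_{j,t}=u_t$ exactly. We can therefore write $1-\langle\theta_t,\psi\rangle=D_t-E_t$, with
$$
D_t=1-(2+\mu)u_t,\qquad E_t=u'_t-u_t+\frac1m\sum_{j\text{ seen}}z_{j,t}.
$$

*The invariant.* Let $\delta=1/(HT)$ and $\omega_t=\max\{(1-\nu/2)^t,\delta\}$. We claim that for all $t\le T$,
$$
|D_t|\le\omega_t,\qquad|u'_t-u_t|\le\frac\delta{16},\qquad|z_{j,t}|\le\frac{\omega_t}{16}\ \text{ for all seen }j.\tag{8}
$$
This holds at $t=0$. Assume it holds up to some time $t<T$.

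At every time $i\le t$ we then have $|E_i|\le\omega_i/8$ and $|b_i|\le2\nu\omega_i$. The $\operatorname{sech}^2$ factors in $b_i$, and in the recursions for seen $j$, lie in $[1/2,1]$. By (7), $|\xi_i|$ and $|\xi_{i,j}|$ are at most $H^2p_0$. Summed over time, each is at most $TH^2p_0\le\delta/32$. This proves the second part of (8) at time $t+1$.

Next, $D_{t+1}=(1-c)D_t+cE_t$ for some $c\in[\nu,3\nu]$. So $|D_{t+1}|\le(1-7c/8)\omega_t\le\omega_{t+1}$.

Finally, fix a seen $j$. Its multipliers lie in $[0,1]$, and any $W$ consecutive ones have product at most $e^{-1}$. So the input at step $i$ enters $z_{j,t+1}$ with weight at most
$$
e^{-\lfloor(t-i)/W\rfloor}\le e^{1-(t+1-i)/W}.
$$
Also $\omega_i\le e^{\nu(t+1-i)}\omega_{t+1}$ and $\nu\le1/(2W)$. Therefore
$$
|z_{j,t+1}|\le2e\nu\,\omega_{t+1}\sum_{l\ge1}e^{-l/(2W)}+\frac\delta{32}
\le4e\nu W\omega_{t+1}+\frac\delta{32}\le\frac{\omega_{t+1}}{16}.
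$$
This completes the induction.

*Conclusion.* By (7) and (8), each training prompt has loss at most
$$
\tfrac12N_0\alpha^2(2\omega_t)^2+\tfrac1{512}N\omega_t^2+Np_0\le H\omega_t^2+Hp_0\le He^{-\nu t}+T^{-2}.
$$
For $t\ge1200W$ we have $\omega_t\le1/4$. Hence $u_t\in[1/4,5/8]$ and $u'_t\in[1/5,1]$. By (7), every unseen rare prompt has loss at least $(1-p_0)N/125\ge H/1000$. These prompts have total probability at least $m/(40n)$. So $\mathrm{Subopt}(\theta_t)\gtrsim mH/n$, which is the claimed bound. ∎

## E Proofs for Section 6.2

**Proof of Theorem 6(a).** Take one rare prompt that probes a unit vector $v$ at all $H$ positions. Let $\theta^*=\pm v$, with reward $\pm\sum_ha_h$ on that prompt. The common prompt has no probes and zero reward.

With probability at least $19/20$ the rare prompt is unseen, and the learner's output then does not depend on the sign. For any response law $p$, the average of its divergences from the two optimal policies is
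$$
\mathrm{KL}(p\|\pi_{\rm ref})+H\log\cosh1\ge0.4H .
$$
So one of the two signs gives expected gap $\gtrsim H/n$. ∎

For the other two parts we need one inequality. Let $\Delta_t=\theta_t-\theta^*$ and $M_t=\frac1H\mathbb E_{\pi_{\theta_t}(\cdot\mid x_{i_t})}\sum_hV_{s_h}(\theta_t)$. Then $0\preceq M_t\preceq I$ and $\Delta_{t+1}=(I-M_t)\Delta_t$, as Li et al. (2026) observed for $H=1$. Consequently
$$
\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\Delta_t^\top M_t\Delta_t .
$$
Thus $\|\Delta_t\|\le R$, and all iterates lie in $\Theta_{2R}$. Lemma 2 gives $\ell_{x_{i_t}}(\theta_t)\le\frac12e^{2R}H\Delta_t^\top M_t\Delta_t$. Summing over $t$,
$$
\sum_{t<T}\ell_{x_{i_t}}(\theta_t)\le\tfrac12e^{2R}R^2H,\qquad\text{so}\qquad
\frac1T\sum_{t<T}\mathbb E\,\mathrm{Opt}_S(\theta_t)=O(H/T).\tag{9}
$$

**Proof of Theorem 6(b).** For $t<n/2$, conditionally on the earlier indices, $i_t$ is new with probability at least $1/2$. When it is new, $x_{i_t}$ is independent of $\theta_t$. Hence $\mathbb E\,\mathrm{Subopt}(\theta_t)\le2\,\mathbb E\,\ell_{x_{i_t}}(\theta_t)$, and (9) gives the upper bound. The algorithm reads at most $T$ prompts, so part (a) with $T$ in place of $n$ gives the lower bound. ∎

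**Proof of Theorem 6(c).** For the upper bound, apply Theorems 2 and 3 with radius $2R$ and $\rho=1/(2n)$, and define $L$ with that radius. The gap is always $O(H)$.

If $\log T<80L$, then Theorem 3, (9) and $T\ge n$ give $\tilde O(H^2/n)$. This is the claimed order, because $\log T=O(\log(nH))$.

If $\log T\ge80L$, take $\epsilon=T^{-1/2}$. By (9) and Markov's inequality, a uniformly chosen iterate has optimization error above $\epsilon$ with probability $O(H/\sqrt T)$. That event contributes $O(H^2/\sqrt T)=O(H/n)$. Otherwise Theorem 2 applies, with $K\asymp\min\{H,\log T\}$ and $\log d\le10\log(nH)$, and gives the claimed order.

For the lower bound, suppose first that $8192\log(HT)\le H$. If $C$ is large enough, $T\ge Cn\log(nH)$ implies $T\ge2400W$. Theorem 5 then covers at least half of the iterates. Since $\log(HT)\le(1+\log H)\log T$, the claim follows.

If instead $8192\log(HT)>H$, then $H/\min\{H,\log T\}\lesssim\log H$. The claimed order is then $\tilde\Theta(H/n)$, and part (a) gives it. ∎
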